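# Can a Locally Stationary Policy Learn? A Sharp Noise Exponent for Temporal Expressivity in Policy Gradient Pipelines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal expressivity measures how much a policy changes over a window of training. Jeong, Ji and Jeong bounded it by the sum of an action–reward mutual information, MI-TET, and a residual, and called a window locally stationary when the residual is small. We ask how much a policy can change in such a window. For episodic tasks whose binary reward is flipped with probability $\varepsilon$, we prove
$$\mathrm{Expr}\le C\,\mathrm{Res}^{\theta}\,(\text{MI-TET}+\mathrm{Res})^{1-\theta},$$
with $C$ independent of the environment, the horizon and the policies. The supremum of the valid exponents is exactly $\min\{1,4\sqrt{\varepsilon(1-\varepsilon)}\}$. In particular, the residual is equivalent to temporal expressivity if and only if $\varepsilon>(2-\sqrt3)/4\approx6.7\%$. Below this threshold, their ratio can be exponential in the horizon. For rewards with arbitrarily many bins, we determine the exponent asymptotically in the low-noise limit.

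## I. Introduction

A reinforcement learning agent generates its own data, and these data change whenever its policy does. It is therefore useful to have diagnostics that read the progress of learning from sampled trajectories. This is especially so for policies given by parameterized quantum circuits (PQCs) [2], where gradients require additional circuit evaluations.

Jeong, Ji and Jeong [1] proposed such diagnostics. They pool the states $S$, actions $A$ and discretized rewards $Y$ produced by recent policy snapshots, indexed by $Z$. Their expressivity theorem is
$$\underbrace{I(A;Z\mid S)}_{\mathrm{Expr}}\ \le\ \underbrace{I(A;Y\mid S)}_{\mathrm{MI}}+\underbrace{I(A;Z\mid Y,S)}_{\mathrm{Res}}.\tag{1}$$
Here Expr is the temporal expressivity, MI is the windowed MI-TET, and Res is the residual. Under *local stationarity*, meaning $\mathrm{Res}\approx0$, MI-TET bounds the expressivity.

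This does not tell us what local stationarity permits. If the reward simply copies the action, the residual vanishes however much the policy changes. A reward obtained from a noisy measurement never copies the action exactly. *With a noisy reward, how much can a policy change while its residual stays small?*

In this work we show that any amount of readout noise turns (1) into a multiplicative inequality, so that a small residual alone forces a small expressivity. For binary rewards we find the optimal exponent. It has a phase transition that is absent from one-shot games and is caused by the alternation of decisions with random transitions. The same exponent governs how much the expected reward can change within the window.

## II. Preliminary

### A. Episodic Policy Fundamentals

**Definition 1 (Episodic Markov decision process).** An environment consists of the following.

- Finite sets $\mathcal S$, $\mathcal O$ and $\mathcal A$ of states, terminal states and actions.
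- An initial law $\mu$ on $\mathcal S$, and transition laws $P(\cdot\mid s,a)$ on $\mathcal S\cup\mathcal O$.
- For each $o\in\mathcal O$, a law $R_o$ on a set of $B$ reward values.

The only reward of an episode is $Y\sim R_o$, paid on reaching $o$.

There is no discounting, so the return-to-go equals $Y$ at every step. A finite-horizon task is the special case in which the state records the time.

We consider policies $\pi(a\mid s)$ that terminate almost surely from every state. For a policy $\pi_i$, let $V_i(\cdot\mid s)$ and $Q_i(\cdot\mid s,a)$ be the laws of $Y$ starting from $s$ and from $(s,a)$. Let $V_i^0=\sum_s\mu(s)V_i(\cdot\mid s)$, and let $\eta_i$ be its mean, the expected reward. Logarithms are natural.

### B. Windowed Diagnostic Framework

**Definition 2 (Window).** A window consists of policies $\pi_1,\dots,\pi_N$, used in proportions $\omega_1,\dots,\omega_N>0$ of the episodes. Let $m_i(s)$ be $\omega_i$ times the expected number of visits to $s$ under $\pi_i$. Then $L=\sum_{i,s}m_i(s)$ is the mean episode length, and the pooled samples have law
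$$\Pr(Z=i,S=s,A=a,Y=y)=\frac{m_i(s)\,\pi_i(a\mid s)\,Q_i(y\mid s,a)}{L}.$$

The quantities in (1) are computed under this law. We write
$$\mathrm{Tot}:=\mathrm{MI}+\mathrm{Res}=I(A;Y,Z\mid S)\le\log|\mathcal A|.$$

### C. Concepts of Hindsight and Contraction

The residual measures the disagreement among the *hindsight distributions*
$$h_i(a\mid s,y)=\frac{\pi_i(a\mid s)\,Q_i(y\mid s,a)}{V_i(y\mid s)}.\tag{2}$$
Harutyunyan et al. [3] introduced these for credit assignment, and Arumugam et al. [4] related them to action–return information. Our question concerns the stability of recovering a policy from its hindsight distribution. Štrupl et al. [5] study a different stability problem, the dependence of iterated hindsight updates on the transition kernel. Hutter and Hansen [6] ask when inverse models identify the dynamics.

The closest quantitative result is the strong data processing inequality of Ahlswede and Gács [7] (see also [8]). If $Z\to X\to Y$ is a Markov chain and $Y$ is the bit $X$ flipped with probability $\varepsilon$, then
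$$I(Z;Y)\le(1-2\varepsilon)^2I(Z;X).\tag{3}$$
This settles one-shot games. For longer episodes it gives a lower bound on $I(\text{trajectory};Z\mid Y)$, which is not enough. Once $Y$ is known, the random transitions also carry information about $Z$, and the residual does not count it.

Our proofs use a potential that is convex along two families of directions. This method goes back to Burkholder [9] and to Aumann and Hart [10]. Ma and Ishwar [11] and Liu, Cuff and Verdú [12] use it for interactive communication. Our examples exploit the familiar fact that odds ratios are not preserved by mixing [13].

## III. Main Results

### A. Formulation of the Residual Exponent

We use two noise models.

**Assumption 1 (Readout flips).** $Y\in\{\pm1\}$ and $R_o(y)\ge\varepsilon$ for all $o,y$, where $0<\varepsilon<1/2$. Equivalently, all terminal means lie in $[-r,r]$, where $r=1-2\varepsilon$.

**Assumption 2 (Bounded likelihood ratios).** $R_o(y)\le\Lambda R_{o'}(y)$ for all $o,o',y$, where $\Lambda>1$. The bin count $B$ is arbitrary.

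Assumption 1 holds when the reward is a qubit measurement with readout error $\varepsilon$. Assumption 2 holds, with $\Lambda=1+D(1-\delta)/\delta$, for any fixed measurement of a $D$-dimensional register after depolarizing noise of strength $\delta$.

**Definition 3 (Residual exponent).** A number $\theta\in[0,1]$ is *admissible* for a class of environments if there is a constant $C$ such that
$$\mathrm{Expr}\le C\,\mathrm{Res}^{\theta}\,\mathrm{Tot}^{1-\theta}\tag{4}$$
for every environment in the class and every window. The *residual exponent* $\theta^*$ is the supremum of the admissible numbers.

Inequality (4) becomes stronger as $\theta$ increases. The expressivity theorem (1) is the case $\theta=0$, and the example $Y=A$ shows that $\theta^*=0$ without noise. We know of no earlier bound with $\theta>0$ for multi-step stochastic environments.

### B. Theorems on Expressivity and the Residual

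We begin with the one-step case, which is a direct consequence of (3).

**Theorem 1 (Residual Theorem (1): one-shot game, binary reward).** *Under Assumption 1, if every episode has one step, then*
$$\mathrm{Expr}\le\frac{\mathrm{Res}}{4\varepsilon(1-\varepsilon)}.$$

*Proof.* Given $S$, the chain $Z\to A\to Y$ is Markov, so $\mathrm{Res}=\mathrm{Expr}-I(Y;Z\mid S)$. The channel from $A$ to $Y$ factors through an $\varepsilon$-flip. Hence (3) gives $I(Y;Z\mid S)\le(1-2\varepsilon)^2\,\mathrm{Expr}$. ∎

One-shot games therefore have exponent $1$ at every positive noise level. Our main theorem shows that longer games behave differently.

**Theorem 2 (Residual Theorem (2): multiple steps, binary reward).** *Under Assumption 1,*
$$\boxed{\ \theta^*=\min\big\{1,\ 4\sqrt{\varepsilon(1-\varepsilon)}\big\}.\ }$$
*More precisely, let $0<\theta\le1$.*

*(a) If $\theta<4\sqrt{\varepsilon(1-\varepsilon)}$, then (4) holds, and so does*
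$$\operatorname{Var}_{i\sim\omega}(\eta_i)\le C\,(L\cdot\mathrm{Res})^{\theta},\tag{5}$$
*with $C$ depending only on $\varepsilon$ and $\theta$.*

*(b) If $\theta>4\sqrt{\varepsilon(1-\varepsilon)}$, then both inequalities fail. There is $c>0$ such that, for all large $T$, each requires $C\ge e^{cT}$ on some example with two actions, two snapshots and at most $T$ steps per episode.*

*(c) The exponent $\theta=1$ is admissible if and only if $\varepsilon>\varepsilon_c:=(2-\sqrt3)/4$.*

Thus $\theta^*$ is twice the Bhattacharyya parameter of the readout channel, capped at one. For readout errors of $0.1\%$, $1\%$ and $5\%$, it is approximately $0.13$, $0.40$ and $0.87$.

**Theorem 3 (Residual Theorem (3): multiple steps, arbitrary bins).** *For the class of environments satisfying Assumption 2,*
$$\min\Big\{1,\frac4{1+\sqrt\Lambda}\Big\}\le\theta^*\le\min\Big\{1,\frac{4\sqrt\Lambda}{1+\Lambda}\Big\}.$$
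*Every $\theta\in[0,1]$ with $\theta<4/(1+\sqrt\Lambda)$ is admissible, with a constant depending only on $\Lambda$ and $\theta$. In particular, $\theta^*\sim4/\sqrt\Lambda$ as $\Lambda\to\infty$.*

The upper bound follows from Theorem 2 with $\varepsilon=1/(1+\Lambda)$. Under either assumption, $\mathrm{Res}=0$ forces $\mathrm{Expr}=0$, so exact local stationarity excludes learning.

We prove Theorem 2(b) and the failure at $\varepsilon_c$ in Section IV. Together with (a), these give (c). The admissibility statements rest on the following reduction and are completed in the appendices.

### C. Reduction to a Potential Function

Fix a compact convex set $\mathcal K$ of strictly positive reward laws that contains every $R_o$. Consider arrays $J(i,y)=m_iV_i(y)$ with $m_i\ge0$ and $V_i\in\mathcal K$. Those of total mass one form a convex set $\mathcal J$ of joint laws of $(Z,Y)$. For these we write $w_i$ in place of $m_i$.

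Let $J_s,J_{s,a}\in\mathcal J$ be the laws of $(Z,Y)$ given $S=s$ and given $(S,A)=(s,a)$. For a function $\Theta$ on $\mathcal J$, define
$$\Delta[\Theta]=\mathbb E\,\Theta(J_{S,A})-\mathbb E\,\Theta(J_S).$$
Jensen's inequality gives $\Delta[\Theta]\ge0$ when $\Theta$ is convex. Also,
$$\Delta[-H(Z)]=\mathrm{Expr},\qquad\Delta[-H(Z\mid Y)]=\mathrm{Res},\qquad\Delta[-H(Z,Y)]=\mathrm{Tot}.$$

**Definition 4 (Potential).** A potential is a continuous function $\Psi(m;V)\ge0$ of the array $J$ that is

1. positively homogeneous of degree one and concave in $m$;
2. convex in $V=(V_1,\dots,V_N)$;
3. zero when $V_1=\dots=V_N$.

**Lemma 1.** *Every potential satisfies $\Delta[\Psi]\le-\Psi(\omega;V^0)/L$.*

*Proof.* Put $m_i(s,a)=m_i(s)\pi_i(a\mid s)$. The tuple $Q(s,a)$ is the $P(\cdot\mid s,a)$-average of the tuples $V(s')$ and $(R_o,\dots,R_o)$. Properties 1–3 therefore give
$$L\,\mathbb E\Psi(J_{S,A})=\sum_{s,a}\Psi\big(m(s,a);Q(s,a)\big)\le\sum_{s'\in\mathcal S}\sum_{s,a}\Psi\big(P(s'\mid s,a)\,m(s,a);V(s')\big).$$
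Likewise, $\Psi(\omega;V^0)\le\sum_{s'}\Psi(\mu(s')\omega;V(s'))$. Add the two inequalities. By property 1, $\Psi$ is superadditive in $m$, and
$$\mu(s')\omega+\sum_{s,a}P(s'\mid s,a)\,m(s,a)=m(s').$$
The sum is thus at most $\sum_{s'}\Psi(m(s');V(s'))=L\,\mathbb E\Psi(J_S)$. ∎

**Proposition 1.** $\mathrm{Res}\le\mathrm{Expr}$.

*Proof.* The mutual information $I(Z;Y)$, extended homogeneously, is a potential. Moreover, $\Delta[I(Z;Y)]=\mathrm{Res}-\mathrm{Expr}$. ∎

For $\varepsilon>\varepsilon_c$, the residual and the expressivity therefore agree up to a factor depending only on $\varepsilon$.

Now take a line segment $J(t)$ in $\mathcal J$ with all $w_i>0$, and denote $t$-derivatives by dots. Define
$$\xi_{iy}=\frac{\dot J(i,y)}{J(i,y)},\qquad z_i=\mathbb E[\xi\mid Z=i]=\frac{\dot w_i}{w_i},\qquad\alpha_y=\mathbb E[\xi\mid Y=y],\qquad\beta_{iy}=\xi_{iy}-\alpha_y.$$
The second derivatives of $-H(Z)$, $-H(Y)$ and $-H(Z\mid Y)$ are, respectively,
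$$F_Z=\mathbb Ez^2,\qquad F_Y=\mathbb E\alpha^2,\qquad F_R=\mathbb E\beta^2.$$

**Lemma 2.** *Let $p\ge2$ and $c,C>0$. Suppose a potential $\Psi$ is $C^1$ along every such segment. Suppose also that, at all but finitely many points of each segment, $\ddot\Psi$ exists and there is a number $\mathcal G\ge0$ with*
$$\ddot\Psi\ge c\,\mathcal G-CF_R,\tag{6}$$
$$F_Z\le C\big(F_R+\tau^2(F_Y+F_R)+\tau^{2-p}\mathcal G\big)\quad\text{for all }\tau>0.\tag{7}$$
*Then (4) holds with $\theta=2/p$ and a constant depending only on $c$ and $C$. Moreover, $\Psi(\omega;V^0)\le CL\cdot\mathrm{Res}$.*

*Proof.* By (6) and (7), the functions $\Theta_0=\Psi-CH(Z\mid Y)$ and
$$\Theta_\tau=\frac Cc\tau^{2-p}\Theta_0-CH(Z\mid Y)-C\tau^2H(Z,Y)+H(Z)$$
are convex on these segments. By continuity they are convex on $\mathcal J$. Lemma 1 gives
$$0\le\Delta[\Theta_0]\le C\,\mathrm{Res}-\Psi(\omega;V^0)/L,$$
which proves the last claim. From $\Delta[\Theta_\tau]\ge0$ we then obtain
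$$\mathrm{Expr}\le C\,\mathrm{Res}+C\tau^2\,\mathrm{Tot}+\frac{C^2}c\tau^{2-p}\,\mathrm{Res}.$$
Choose $\tau^p=\mathrm{Res}/\mathrm{Tot}$, or let $\tau\to0$ if $\mathrm{Res}=0$. ∎

## IV. Extremal Environments

The examples alternate two kinds of step. Decision steps preserve the odds ratio between the two snapshots and contribute no residual. Chance steps make the only source of residual less likely to be reached. They also shrink the difference between the snapshots, but more slowly.

### A. Construction

In this section $a$ and $b$ are real numbers, actions are signs, and the *value* of a state is its expected reward. Let $a\in(0,r)$ solve $r=2a/(1+a^2)$. For $0<b<a$, put
$$\lambda=\frac{r-a}{r-b},\qquad\rho=\lambda\,\frac{1-b^2}{1-a^2}.$$
Differentiating at $b=a$ gives
$$\lim_{b\uparrow a}\frac{\log\rho}{\log\lambda}=1-\frac{2a(r-a)}{1-a^2}=\frac{1-a^2}{1+a^2}=\sqrt{1-r^2}=2\sqrt{\varepsilon(1-\varepsilon)}.\tag{8}$$
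Take $b$ close enough to $a$ that $\rho<1$. Starting from a small $d_0>0$, define $d'_j$ and $d_j$ by
$$\frac{d_j'}{1-b^2+d_j'^2}=\frac{d_{j-1}}{1-a^2+d_{j-1}^2},\qquad d_j=\lambda d_j',\tag{9}$$
where $d_j'$ is the root near zero. Then $d_j=\rho\,d_{j-1}(1+O(d_{j-1}^2))$, so $d_n=\rho^{\,n+o(n)}$.

The states are $\mathsf c_j^\sigma$ for $0\le j\le n$ and $\mathsf s_j^\sigma$ for $1\le j\le n$, with $\sigma=\pm$. There are two terminal states, with mean rewards $\pm r$. Episodes start at $\mathsf c_n^+$. Two snapshots $\pi_+$ and $\pi_-$ are used in equal proportions.

- At $\mathsf c_j^\sigma$ with $j\ge1$, the action has no effect and both snapshots act uniformly. The next state is $\mathsf s_j^\sigma$ with probability $\lambda$. Otherwise it is the terminal state of mean $\sigma r$.
- At $\mathsf s_j^\sigma$, action $\sigma'$ leads to $\mathsf c_{j-1}^{\sigma'}$, and
$$\pi_\pm(+\mid\mathsf s_j^\sigma)=\frac{a+\sigma b\pm(d_j'-d_{j-1})}{2a}.$$
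- At $\mathsf c_0^\sigma$, action $\sigma'$ leads to the terminal state of mean $\sigma'r$, and
$$\pi_\pm(+\mid\mathsf c_0^\sigma)=\frac{r+\sigma a\pm d_0}{2r}.$$

For small $d_0$, all these probabilities lie in $(0,1)$. Since $\lambda b+(1-\lambda)r=a$, induction shows that the values under $\pi_\pm$ are
$$\sigma a\pm d_j\ \text{ at }\mathsf c_j^\sigma,\qquad\sigma b\pm d_j'\ \text{ at }\mathsf s_j^\sigma.$$
Episodes have at most $2n+1$ steps, and $1\le L\le2/(1-\lambda)$.

A one-qubit softmax-PQC realizes both snapshots. One-hot state encoding provides a free rotation angle for each state, and a large enough output weight reaches all the required probabilities.

### B. Vanishing of the Residual

**Lemma 3.** *The two snapshots have the same hindsight distribution at every $\mathsf s_j^\sigma$. Consequently, $L\cdot\mathrm{Res}\le\lambda^n\log2$.*

*Proof.* The odds ratio between the laws on $\{\pm1\}$ with means $v+d$ and $v-d$ is
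$$\frac{1-v^2+d^2+2d}{1-v^2+d^2-2d}.$$
By (9), it is the same at $\mathsf s_j^\sigma$ and at both successor states. Hence (2) shows that
$$\kappa_{\sigma'}:=\frac{h_+(\sigma'\mid\mathsf s_j^\sigma,y)}{h_-(\sigma'\mid\mathsf s_j^\sigma,y)}$$
does not depend on $y$. Normalization gives $\sum_{\sigma'}(\kappa_{\sigma'}-1)\,h_-(\sigma'\mid\mathsf s_j^\sigma,y)=0$ for both values of $y$. The $2\times2$ matrix $h_-$ is invertible, because the successor states have different values. Thus $\kappa_+=\kappa_-=1$.

The states $\mathsf c_j^\sigma$ with $j\ge1$ also contribute no residual. The remaining states $\mathsf c_0^\pm$ are reached with total probability $\lambda^n$. ∎

### C. Failure Above the Residual Exponent

*Proof of Theorem 2(b).* We have $\operatorname{Var}_\omega(\eta_i)=d_n^2$. Both snapshots reach $\mathsf s_n^+$ with probability $\lambda$. Pinsker's inequality at that state gives
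$$L\cdot\mathrm{Expr}\ge2\lambda\Big(\frac{d_n'-d_{n-1}}{2a}\Big)^2=\rho^{\,2n+o(n)}.$$
Since $L$ and Tot are bounded, Lemma 3 shows that (4) and (5) each require
$$C\ge(\rho^2/\lambda^\theta)^n\,e^{o(n)}.$$
If $\theta>4\sqrt{\varepsilon(1-\varepsilon)}$, then by (8) we can fix $b$ so that $\rho^2>\lambda^\theta$. ∎

### D. Failure at the Critical Noise Level

Let $\varepsilon=\varepsilon_c$. The limit in (8) is then $1/2$, so
$$\log(\rho^2/\lambda)=o(a-b)\quad\text{as }b\uparrow a.\tag{10}$$
Fix $b$ and $n$, and let $d_0\to0$. At every reachable state, the conditional law of $Z$ tends to the uniform law. Action probabilities $\pi\pm\delta$ therefore carry information $(1+o(1))\,\delta^2/(2\pi(1-\pi))$ about $Z$.

At $\mathsf c_0^\sigma$ the residual is at most this information, by the identity in the proof of Theorem 1. Thus
$$L\cdot\mathrm{Res}\le(1+o(1))\,\frac{\lambda^nd_0^2}{2(r^2-a^2)}.$$
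The states $\mathsf s_j^\pm$ are reached with total probability $\lambda^{n-j+1}$, and
$$d_j'-d_{j-1}\sim\rho^{j-1}d_0\,\frac{a^2-b^2}{1-a^2}.$$
Summing their contributions to Expr gives
$$\liminf_{d_0\to0}\frac{\mathrm{Expr}}{\mathrm{Res}}\ge\frac{(r^2-a^2)(a^2-b^2)}{(1-a^2)^2}\sum_{j=0}^{n-1}\Big(\frac{\rho^2}\lambda\Big)^j.$$
As $n\to\infty$, the sum either diverges or has a limit of at least $1/|\log(\rho^2/\lambda)|$. By (10), the ratio is unbounded as $b\uparrow a$. Hence $\theta=1$ is not admissible at $\varepsilon_c$. ∎

## V. Conclusion and Future Works

### A. Summary of Findings

With a noisy terminal reward, local stationarity limits both the change of the policy and the change of its expected reward. For binary rewards, the strength of this limit is given by the exponent $\min\{1,4\sqrt{\varepsilon(1-\varepsilon)}\}$.

Above $\varepsilon_c$, the residual is always at least a fixed fraction of the expressivity. Below $\varepsilon_c$, it can be exponentially smaller, although a fractional power of it still bounds the expressivity. These bounds hold for every policy class, quantum or classical.

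### B. Limitations and Future Directions

We have not decided whether the endpoint $\theta=\theta^*$ is admissible when $\varepsilon<\varepsilon_c$. For arbitrary bin counts, Theorem 3 leaves a gap at each finite $\Lambda>9$.

Our results concern population quantities and terminal rewards. They do not cover returns-to-go with intermediate rewards, such as those in the CartPole experiments of [1]. Finally, the extremal snapshots are constructed directly. Windows produced by a particular optimizer may obey a better exponent.

## References

1. J. Jeong, D. Ji and K. Jeong, *A mutual information-based metric for temporal expressivity and trainability estimation in quantum policy gradient pipelines*, arXiv:2512.05157.
2. S. Jerbi, C. Gyurik, S. Marshall, H. Briegel and V. Dunjko, *Parametrized quantum policies for reinforcement learning*, NeurIPS (2021).
3. A. Harutyunyan et al., *Hindsight credit assignment*, arXiv:1912.02503.
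4. D. Arumugam, P. Henderson and P.-L. Bacon, *An information-theoretic perspective on credit assignment in reinforcement learning*, arXiv:2103.06224.
5. M. Štrupl et al., *On the convergence and stability of upside-down reinforcement learning, goal-conditioned supervised learning, and online decision transformers*, arXiv:2502.05672.
6. M. Hutter and S. Hansen, *Uniqueness and complexity of inverse MDP models*, arXiv:2206.01192.
7. R. Ahlswede and P. Gács, *Spreading of sets in product spaces and hypercontraction of the Markov operator*, Ann. Probab. 4 (1976).
8. Y. Polyanskiy and Y. Wu, *Strong data-processing inequalities for channels and Bayesian networks*, arXiv:1508.06025.
9. D. L. Burkholder, *Boundary value problems and sharp inequalities for martingale transforms*, Ann. Probab. 12 (1984).
10. R. J. Aumann and S. Hart, *Bi-convexity and bi-martingales*, Israel J. Math. 54 (1986).
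11. N. Ma and P. Ishwar, *The infinite-message limit of two-terminal interactive source coding*, IEEE Trans. Inf. Theory 59 (2013).
12. J. Liu, P. Cuff and S. Verdú, *Secret key generation with limited interaction*, arXiv:1601.00899.
13. S. Greenland, J. M. Robins and J. Pearl, *Confounding and collapsibility in causal inference*, Statist. Sci. 14 (1999).

## Appendix A: Construction of the Potentials

Throughout the appendices, $p=2/\theta\ge2$. Positive constants $c,C$ depend only on $p$ and the noise parameter, and may change from line to line.

Let $I$ be a compact interval, and let $f$ be smooth on $I$ with $f'>0$. For positive $C^2$ functions $k,\hat k$ on $I$, an exponent $\hat p>p$ and a constant $K>0$, define
$$\varphi(v,q)=k(v)|u|^p+K\hat k(v)|u|^{\hat p},\qquad u=f(q)-f(v),$$
$$\psi(m;v)=\min_{q\in I}\sum_im_i\varphi(v_i,q).$$
The function $\psi$ is homogeneous and concave in $m$. It vanishes when all $v_i$ agree, and it is continuous in the variables $(m_i,m_iv_i)$. If $\varphi$ is jointly convex, then $\psi$ is convex in $v$.

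**Differentiating the minimum.** Suppose $w_i>0$ and $w_iv_i$ are affine in $t$. Use $\ell=f(q)$ as the minimization variable. The objective is strictly convex in $\ell$, and its minimizer over $\mathbb R$ lies between the smallest and largest $f(v_i)$. The minimizer is thus unique and the $\ell$-derivative vanishes there. By the envelope theorem, $\psi$ is $C^1$ in $t$.

Where the $v_i$ are not all equal, the second $\ell$-derivative is positive, so the minimizer $\ell(t)$ is $C^1$. Since the first $\ell$-derivative vanishes, we may compute $\ddot\psi$ by differentiating $\sum_iw_i\varphi(v_i,q)$ twice, using the true $\dot\ell$ and **any value of $\ddot\ell$**.

Each equation $v_i=v_j$ is at most quadratic in $t$. So the $v_i$ all agree either at no more than two points or identically. In the latter case $\psi\equiv0$ and every $u_i=0$, and the lower bounds on $\ddot\psi$ below are trivial.

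**Differentiating one term.** Let $(\kappa,n)$ be $(k,p)$ or $(\hat k,\hat p)$, and put $z=\dot w/w$. Since $w$ and $wv$ are affine, $\ddot v=-2z\dot v$. Therefore
$$\frac{d^2}{dt^2}\big(w\kappa|u|^n\big)=w\kappa|u|^{n-2}\Big[\frac{\kappa''}\kappa\dot v^2u^2+2n\Big(z+\frac{\kappa'}\kappa\dot v\Big)u\dot u+n(n-1)\dot u^2+nu\ddot u\Big],\tag{11}$$
with the convention $|u|^0=1$. Taking $w\equiv1$ gives second derivatives along straight lines in $(v,q)$.

**Lemma 4.** *Let $\mathcal Q,\hat{\mathcal Q}$ be quadratic forms on $\mathbb R^2$ that depend continuously on $(v,q)\in I^2$. Suppose $\mathcal Q$ is positive definite when $v=q$, and $\hat{\mathcal Q}$ is positive definite everywhere. Then, for all large $K$, the form $k\mathcal Q+K\hat k|u|^{\hat p-p}\hat{\mathcal Q}$ is uniformly positive definite on $I^2$.*

*Proof.* By compactness, $k\mathcal Q$ is uniformly positive definite on $\{|u|\le u_0\}$ for some $u_0>0$. Elsewhere it is bounded, and the second term dominates it for large $K$. ∎

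## Appendix B: Proof of Theorem 2(a)

Take $I=[-r,r]$ and $f=\operatorname{artanh}$. Let $\mathcal K$ consist of the laws with mean in $I$, let $v_i$ be the mean of $V_i$, and set $\Psi=\psi$. Write $x=x(v)=1-v^2$ and $g=k'/k$. The hypothesis on $\theta$ is equivalent to
$$r<r_p:=\sqrt{1-p^{-2}}.$$

**Step 1: straight lines in $(v,q)$.** Write $\dot v=x\alpha$, $e=\dot u$ and $X=\alpha u$. Then $\ddot u=2q(\alpha+e)^2-2v\alpha^2$, and the bracket in (11) equals
$$\mathcal C_{\kappa,n}=\Big(x^2\frac{\kappa''}\kappa+2n\chi\Big)X^2+2n\Big(x\frac{\kappa'}\kappa+2q\Big)Xe+n(n-1+2qu)e^2.$$
Here $\chi=(q-v)/u\ge1-r^2$, extended continuously by $\chi=x(v)$ when $q=v$.

**Step 2: segments in $\mathcal J$.** Let $\bar v=\sum_iw_iv_i$. Since $y=\pm1$ and $\mathbb E\xi=0$, there are numbers $\alpha,a_i,b_i$ with
$$\alpha_y=\alpha(y-\bar v),\qquad\beta_{iy}=a_i+b_i(y-v_i).$$
It follows that
$$z_i=\alpha(v_i-\bar v)+a_i,\qquad\dot v_i=x(v_i)(\alpha+b_i),$$
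$$F_Y=x(\bar v)\alpha^2,\qquad F_R=\sum_iw_i\big(a_i^2+x(v_i)b_i^2\big).$$
Put $e=\dot\ell-\alpha$ and $X_i=\alpha u_i$. Then
$$\dot u_i=e-b_i,\qquad\ddot u_i=\ddot\ell+2z_i(\alpha+b_i)-2v_i(\alpha+b_i)^2.$$
We choose
$$\ddot\ell=2\bar v\alpha^2-2\alpha e\big(q-\bar v+x(q)g(q)\big).$$
Drop the index $i$. When $a=b=0$, the bracket in (11) equals
$$\mathcal D_{\kappa,n}=x^2\frac{\kappa''}\kappa X^2+2n\Big(x\frac{\kappa'}\kappa+v-q-x(q)g(q)\Big)Xe+n(n-1)e^2.$$
For general $a,b$, every additional term contains $a$ or $b$, and contains $\alpha$ only through $X=\alpha u$. Hence the bracket is at least
$$\mathcal D_{\kappa,n}-C(|a|+|b|)(|X|+|e|+|a|+|b|).\tag{12}$$

**Step 3: choice of $k$.** When $q=v$, the cross term of $\mathcal D_{k,p}$ vanishes. Computing determinants shows that $\mathcal C_{k,p}$ and $\mathcal D_{k,p}$ are both positive definite there exactly when
$$\frac{k''}k=g'+g^2>\max\{0,E(v,g)\},\qquad E(v,g):=\frac p{p-1}\Big(g+\frac{2v}x\Big)^2-\frac{2p}x.\tag{13}$$
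Consider the initial value problem
$$g'+g^2=\delta+\max\{0,E(v,g)\},\qquad g(0)=0.\tag{14}$$
Let $v_*=\sqrt{(p-1)/(p+1)}$, so that $r_p-v_*=v_*/p$. We claim that, for $\delta=0$, the solution on $(-r_p,r_p)$ is the odd function given by
$$g(v)=\begin{cases}0,&0\le v\le v_*,\\[2pt]\dfrac{p-1}{r_p-v}-\dfrac{2pv}{1-v^2},&v_*\le v<r_p.\end{cases}$$
The two expressions agree at $v_*$. On the first interval, $E(v,0)\le0$. On the second, put $d=r_p-v$. Direct substitution gives
$$g'+g^2=E(v,g)=\frac p{x^2}\Big[(p-1)\Big(d+\frac1{p^2d}\Big)^2-2x\Big].$$
The last bracket vanishes at $v_*$. It increases with $v$, because $d<1/p$ and $x$ decreases. This proves the claim.

Equation (14) is locally Lipschitz in $g$, and $r<r_p$. By continuous dependence on parameters, it has a solution on all of $[-r,r]$ for some $\delta>0$. Then $k(v)=\exp\int_0^vg$ is $C^2$ and satisfies (13).

**Step 4: choice of $\hat k$, $\hat p$ and $K$.** Put $\zeta=(v-q-x(q)g(q))/x(v)$ and $\zeta_0=\max_{I^2}|\zeta|$. Let $\hat k(v)=\exp(\cosh Mv)$ with $M=3\zeta_0+1$. Then
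$$\frac{\hat k''}{\hat k}-\Big(\frac{\hat k'}{\hat k}+\zeta\Big)^2\ge(M^2-2M\zeta_0-\zeta_0^2)\cosh Mv>0.$$
Thus $\mathcal D_{\hat k,n}$ is positive definite on $I^2$ for all large $n$. So is $\mathcal C_{\hat k,n}$, since its diagonal entries are at least $2n(1-r^2)$ and $n^2-O(n)$, while its off-diagonal entry is $O(n)$.

Fix such an $n=\hat p>p$. Then choose $K$ so that Lemma 4 applies to both pairs of forms.

**Step 5: conclusion.** By Step 1, $\varphi$ is jointly convex, so $\Psi$ is a potential. By (11), (12) and Young's inequality,
$$\ddot\Psi\ge\sum_iw_i|u_i|^{p-2}\big[c(X_i^2+e^2)-C(a_i^2+b_i^2)\big]\ge c\,\mathcal G-CF_R,$$
where $\mathcal G=\alpha^2\sum_iw_i|u_i|^p$. This is (6).

Since $|v_i-q|\le|u_i|$, we also have
$$F_Z\le2F_R+2\alpha^2\operatorname{Var}_w(v)\le2F_R+2\alpha^2\sum_iw_iu_i^2.$$
The bounds $u^2\le\tau^2+\tau^{2-p}|u|^p$ and $\alpha^2\le F_Y/(1-r^2)$ now give (7). None of the constants depends on $N$, so Lemma 2 proves (4).

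Finally, Jensen's inequality gives
$$\Psi(\omega;V^0)\ge c\min_q\sum_i\omega_i|\eta_i-q|^p\ge c\operatorname{Var}_\omega(\eta_i)^{p/2}.$$
The last claim of Lemma 2 therefore proves (5). ∎

## Appendix C: Proof of Theorem 3

Discard rewards that never occur, and put $\nu_y=\min_oR_o(y)>0$. Then $1/\Lambda\le\sum_y\nu_y\le1$. Let $\mathcal K$ consist of the laws $V$ with $\nu_y\le V(y)\le\Lambda\nu_y$. Take $I=[1,\Lambda]$, $f=\log$ and
$$\Psi(m;V)=\sum_y\nu_y\,\psi\big(m;(v_{iy})_i\big),\qquad v_{iy}=V_i(y)/\nu_y.$$
Each $y$ has its own minimizer $\ell_y$, and $u_{iy}=\ell_y-\log v_{iy}$. The hypothesis on $\theta$ is equivalent to $2p-1>\sqrt\Lambda$.

**Step 1: the two forms.** Write $\zeta=\dot v/v$, $X=\zeta u$ and $e=\dot u$. Along a straight line in $(v,q)$ we have $\ddot u=-e^2-2\zeta e$. The bracket in (11) is then
$$\mathcal C_{\kappa,n}=v^2\frac{\kappa''}\kappa X^2+2n\Big(v\frac{\kappa'}\kappa-1\Big)Xe+n(n-1-u)e^2.$$
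Along a segment in $\mathcal J$ we have
$$\zeta_{iy}=\xi_{iy}-z_i,\qquad e_{iy}=\dot\ell_y-\zeta_{iy},\qquad\ddot u_{iy}=\ddot\ell_y+\xi_{iy}^2-z_i^2.$$
Choose $\ddot\ell_y=\dot\ell_y^2-2\dot\ell_y\alpha_y$. Expanding gives $2ze+\ddot u=e^2+2\beta(e+\zeta)$. The bracket in (11) is therefore $\mathcal D_{\kappa,n}+2n\beta(X+ue)$, where
$$\mathcal D_{\kappa,n}=v^2\frac{\kappa''}\kappa X^2+2nv\frac{\kappa'}\kappa Xe+n(n-1+u)e^2.$$

**Step 2: choice of the weights.** Put $G=vk'/k$ and $U=\max\{G,1-G\}$. Then $v^2k''/k=vG'+U^2-U$. At $u=0$, the forms $\mathcal C_{k,p}$ and $\mathcal D_{k,p}$ are both positive definite exactly when this exceeds $pU^2/(p-1)$, that is, when
$$vG'>U+\frac{U^2}{p-1}.$$
A maximal solution of $dG/d\log v=(1+\delta)\big(U+U^2/(p-1)\big)$ exists on an interval of $\log v$ of length
$$\frac2{1+\delta}\int_{1/2}^\infty\frac{dU}{U+U^2/(p-1)}=\frac{2\log(2p-1)}{1+\delta}.$$
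For small $\delta>0$ this exceeds $\log\Lambda$. A translate of the solution thus defines a suitable $k$ on $[1,\Lambda]$.

Next take $\hat k(v)=\exp(v^2/2)$. On $I$,
$$v^2\hat k''/\hat k=v^4+v^2>\max\{v^4,(v^2-1)^2\}.$$
Hence both forms for $(\hat k,\hat p)$ are positive definite on $I^2$ when $\hat p$ is large. Choose $K$ by Lemma 4. Then $\varphi$ is jointly convex and $\Psi$ is a potential.

Young's inequality and the bound $\sum_{i,y}\nu_yw_i\beta_{iy}^2\le F_R$ now give (6), with
$$\mathcal G=\sum_{i,y}\nu_yw_i\zeta_{iy}^2|u_{iy}|^p.$$

**Step 3: verification of (7).** Fix two snapshots $i,j$. For every $y$,
$$z_i-z_j=\beta_{iy}-\beta_{jy}-\zeta_{iy}+\zeta_{jy}.\tag{15}$$
Let $M_y=V_i(y)$ if $|u_{iy}|\le|u_{jy}|$, and $M_y=V_j(y)$ otherwise. Since $|V_i(y)-V_j(y)|\le\Lambda\nu_y|u_{iy}-u_{jy}|$, we have
$$|M_y-V_i(y)|\le2\Lambda\nu_y|u_{iy}|,\qquad|M_y-V_j(y)|\le2\Lambda\nu_y|u_{jy}|.$$
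Also $M_y\le\Lambda\nu_y$ and $\sum_yM_y\ge1/\Lambda$.

Multiply (15) by $M_y$ and sum over $y$. Using $\sum_yV_i(y)\zeta_{iy}=\sum_yV_j(y)\zeta_{jy}=0$, we obtain
$$|z_i-z_j|\le2\Lambda^2\sum_y\nu_y\big(|\beta_{iy}|+|\beta_{jy}|+|\zeta_{iy}u_{iy}|+|\zeta_{jy}u_{jy}|\big).$$
Since $F_Z=\frac12\sum_{i,j}w_iw_j(z_i-z_j)^2$, the Cauchy–Schwarz inequality gives
$$F_Z\le C\Big(F_R+\sum_{i,y}\nu_yw_i\zeta_{iy}^2u_{iy}^2\Big).$$
Finally, use $u^2\le\tau^2+\tau^{2-p}|u|^p$ and
$$\sum_{i,y}\nu_yw_i\zeta_{iy}^2\le\mathbb E\zeta^2\le\mathbb E\xi^2=F_Y+F_R.$$
This proves (7) with constants independent of $N$ and $B$. Lemma 2 completes the proof. ∎
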